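# An incremental bundle method with a nearly optimal number of inner maximizations for distributionally robust semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex programs with the semi-infinite constraint $\sup_{W\in\mathcal D}E_W c(x,\xi)\le 0$. The losses $c(\cdot,\xi)$ are convex, $L$-Lipschitz and possibly nonsmooth on a set of Euclidean diameter $R$. The closed convex set of distributions $\mathcal D$ is accessible only by solving the inner maximization with an entropy penalty. Suppose that $\omega$-optimal distributions of relative entropy at most $B$ exist. We give a bundle method that attains constraint violation $\omega+\varepsilon$ with $\tilde O((BLR/\varepsilon)^{2/3})$ inner maximizations and polynomially many evaluations of single losses. Smoothing methods need order $1/\varepsilon$ maximizations. For $\log^2(LR/\varepsilon)\lesssim B\lesssim (LR/\varepsilon)^2$ and large dimension, our bound is optimal up to logarithms, even for randomized methods and known affine losses. If the inner solver instead returns an arbitrary exact maximizer, order $(LR/\varepsilon)^2$ calls can be necessary.

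**Keywords** Semi-infinite programming · Distributionally robust optimization · Bundle method · Inexact oracle · Oracle complexity

## 1 Introduction

A distributionally robust decision must perform well under every distribution in an ambiguity set $\mathcal D$. This set may be described by moments [5, 13], by transport costs [3], or in many other ways. If $c(x,\xi)$ is the loss of the decision $x$ in the scenario $\xi\in\Pi$, the basic problem is

$$\min_{x\in X}h(x),\qquad h(x):=\sup_{W\in\mathcal D}E_W\,c(x,\xi).\tag{1.1}$$

We also consider the semi-infinite problem (SIP)

$$\min_{x\in X}f(x)\quad\text{s.t.}\quad E_W\,c(x,\xi)\le0\quad\forall\,W\in\mathcal D.\tag{1.2}$$

The following conditions hold throughout.

- $X\subset\mathbf R^n$ is compact and convex with Euclidean diameter at most $R$, and $f$ is convex and continuous. Both are known.
- Each $c(x,\cdot)$ is bounded and measurable. Each $c(\cdot,\xi)$ is convex, with a measurably chosen subgradient of norm at most $L$ at every point of $X$.
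- $\mathcal D$ is a convex set of probability measures on $\Pi$, closed in total variation.

Taking all probability measures for $\mathcal D$ gives the classical convex SIP with index set $\Pi$.

The expensive operation is the inner problem, the maximization over $\mathcal D$ at a given $x$. Pang, Lv and Wang [16], building on the incremental approach of [6], designed a bundle method to economize on it. Their method solves the inner problem inexactly and builds its model from single constraint components. They give a finite termination theorem, but no bound on the number of inner problems. We ask how many are needed, and which inexact solution the inner solver should return.

Earlier methods fall into three groups. We describe them for $L=R=1$.

The first group uses an exact or nearly exact maximizer, as do the cutting surface method [13] and the subgradient method [14]. The dimension-free guarantee available with such an oracle is $O(\varepsilon^{-2})$ calls.

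The second group regularizes the inner problem. Nesterov's smoothing [15] needs $O(\sqrt B/\varepsilon)$ regularized maximizations for affine losses, where $B$ bounds the relative entropy. Rates of order $1/\varepsilon$ are also known for structured nonsmooth losses [10, 18].

The third group reaches the exponent $2/3$, but for other resources. Carmon et al. [2] use $\tilde O(\varepsilon^{-2/3})$ passes over a finite scenario set when $\mathcal D$ is the simplex. Carmon and Hausler [1] do the same for group and $f$-divergence sets. Between passes, both use the explicit structure of $\mathcal D$ to follow the worst-case distribution. Karmarkar, O'Carroll and Sidford [8] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products, while optimization over the known strategy sets is free. To our knowledge, no dimension-free bound better than order $1/\varepsilon$ was known for the number of maximizations over a general $\mathcal D$, even for affine losses.

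In this paper $\mathcal D$ is a black box. Fix a reference probability measure $P$. An *inner call* at $x\in X$ with weight $w\ge0$ solves

$$\max_{W\in\mathcal D}\big\{w\,E_W c(x,\xi)-\mathrm{KL}(W\|P)\big\}.\tag{1.3}$$

Assume that at every $x$ some $\omega$-optimal distribution has relative entropy at most $B$. We prove the following.

1. Problems (1.1) and (1.2) can be solved to accuracy $\omega+\varepsilon$ with $\tilde O((B/\varepsilon)^{2/3})$ inner calls (Theorem 4.1 and Corollary 4.1). No smoothness is needed, and $n$ and $\Pi$ do not otherwise enter the bound.
2. For $B\gtrsim\log^2(1/\varepsilon)$ and large $n$, every randomized method needs $\tilde\Omega(\min\{(B/\varepsilon)^{2/3},\varepsilon^{-2}\})$ inner calls (Theorem 5.1). Together with the subgradient bound, this determines the complexity in both parameters up to logarithms.
3. In the same regime, an oracle returning exact unregularized maximizers can force $\Omega(\varepsilon^{-2})$ calls (Theorem 5.2).

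Thus a suitable inexact solution of the inner problem is far more useful than an arbitrary exact one. Here $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

The main idea is to spend null steps on making the corrections in different serious steps nearly orthogonal. Bessel's inequality then controls the total linearization error of each scenario, and the nonlinearity of the losses is paid for by the gain in Jensen's inequality.

Several ingredients are borrowed. Controlling the movement of a distribution on all dyadic time scales is an idea of [8]. We implement it by nested averaging steps of Lookahead type [17]. Each serious step is of extragradient type [9]. The count of null steps is a Gaussian centroid argument in the spirit of [7]. A specially chosen bundle center is also used, for a different problem, in [12]. The lower bound builds on the chains of [2].

Section 2 introduces the oracle and the bundle information. Section 3 states the method and Section 4 analyzes it. Section 5 contains the lower bounds and examples.

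## 2 Preliminaries

### 2.1 Concepts

By rescaling we assume $L=R=1$, except where these constants are displayed. We write $c(x)$ for the function $c(x,\cdot)$. A measure of finite relative entropy is identified with its density with respect to $P$. For densities $p,q$, put

$$H(p,q):=\int(\sqrt p-\sqrt q)^2\,dP\le \mathrm{KL}(p\|q).$$

We use two classical facts.

**(F1)** [4, Theorems 2.1 and 2.2] Let $\mathcal D$ be convex and closed in total variation, and let $Q$ be a probability measure such that $\mathrm{KL}(\cdot\|Q)$ is finite somewhere on $\mathcal D$. Then $\mathrm{KL}(\cdot\|Q)$ has a unique minimizer $W_*$ on $\mathcal D$, and
$$\mathrm{KL}(W\|Q)\ge \mathrm{KL}(W\|W_*)+\mathrm{KL}(W_*\|Q)\quad\text{for all }W\in\mathcal D.$$

**(F2)** [11] A halfspace containing the centroid of a log-concave probability density has probability at least $1/e$.

For $x\in X$ let $\hat x:=(1,x)$. On the cone $\mathcal C:=\{w\hat x:w\ge0,\ x\in X\}$ define

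$$\bar c(w\hat x):=w\,c(x).$$

For each scenario, $\bar c$ is convex and positively homogeneous, hence subadditive. If $z,z'\in\mathcal C$ have the same first coordinate, then $|\bar c(z)-\bar c(z')|\le\|z-z'\|$.

### 2.2 The regularized inner subproblem

**Assumption 1** There are a known $B\ge1$ and some $\omega\ge0$ such that, for every $x\in X$, some $W\in\mathcal D$ satisfies $\mathrm{KL}(W\|P)\le B$ and $E_Wc(x)\ge h(x)-\omega$.

Examples are given in Section 5.3. For $z=w\hat x$, let $\Phi(z)$ be the optimal value of (1.3) and let $p[z]$ be its maximizer. The maximizer exists by (F1), applied to $dQ\propto e^{\bar c(z)}dP$. Clearly

$$\Phi(0)\le0,\qquad \Phi(w\hat x)\ge w\,(h(x)-\omega)-B.\tag{2.1}$$

Hence, for $w>0$, the distribution $p[w\hat x]$ solves the unregularized inner problem within accuracy $\omega+B/w$.

Our method uses only two things from an inner call: independent samples from $W=p[w\hat x]$, and a number $a$ with $|a-E_Wc(x)|\le\varepsilon/24$. A *component evaluation* returns $c(x,\xi)$ and its subgradient for one pair $(x,\xi)$.

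**Lemma 2.1** *Let $z,z'\in\mathcal C$, $p=p[z]$, $p'=p[z']$ and $g=\bar c(z')-\bar c(z)$. Then*

(i) $\Phi(z')\ge\Phi(z)+E_pg+H(p,p')$;

(ii) $\Phi(z')\le\Phi(z)+E_p(g+g^2)$ *if $|g|\le1$.*

*Proof* By (F1) at $z'$,
$$E_p\bar c(z')-\mathrm{KL}(p\|P)\le\Phi(z')-\mathrm{KL}(p\|p').$$
The left side equals $\Phi(z)+E_pg$, which proves (i). Exchanging $z$ and $z'$ gives

$$\Phi(z')-\Phi(z)\le E_{p'}g-\mathrm{KL}(p'\|p)\le\ln E_pe^{g},$$

where the last step is Jensen's inequality. Since $e^g\le1+g+g^2$, (ii) follows. □

### 2.3 Bundle information

Fix an accuracy $\varepsilon\in(0,1]$ and a failure probability $\pi\in(0,1)$. Let $K$ be the least positive integer with $2^{K-1}\ge300K(B/\varepsilon)^{2/3}$, and set

$$T=2^{K-1},\qquad M=9KT,\qquad \beta=\frac1K,\qquad \kappa=\frac1{80K^{3/2}},\qquad \eta=\frac{\kappa\sqrt T}{4},$$
$$\delta=\frac\varepsilon6,\qquad S=\big\lceil32\,\delta^{-2}\ln(60KT/\pi)\big\rceil.\tag{2.2}$$

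Then $K\ge13$, $K=O(\log(2B/\varepsilon))$ and $T\le600K(B/\varepsilon)^{2/3}$.

Each cut is aggregated from single components. Let $(W,a)$ be the answer to an inner call at $x$, and let $\mathcal N\subset X$ be nonempty, compact and convex. Choose $u_1\in\mathcal N$. For $s=1,\dots,S$, draw $\xi_s\sim W$, compute $g_s\in\partial_xc(u_s,\xi_s)$, and put

$$\ell_s(u)=a+c(u_s,\xi_s)-c(x,\xi_s)+\langle g_s,u-u_s\rangle,\qquad u_{s+1}=\mathrm{proj}_{\mathcal N}\big(u_s-g_s/\sqrt S\big).$$

The procedure $\mathrm{Agg}(W,\mathcal N)$ returns the point $v=\frac1S\sum_su_s$ and the affine function $\ell=\frac1S\sum_s\ell_s$.

**Lemma 2.2** *Fix $x^*\in X$. With probability at least $1-\pi/(20KT)$,*

$$E_Wc(v)\le\min_{\mathcal N}\ell+\delta,\qquad \ell(x^*)\le E_Wc(x^*)+\delta,\qquad E_Wc(v)\le\min_{u\in\mathcal N}E_Wc(u)+2\delta.\tag{2.3}$$

*Proof* The standard estimate for projected subgradient steps gives

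$$\frac1S\sum_s\ell_s(u_s)\le\min_{\mathcal N}\ell+\frac1{\sqrt S}\le\min_{\mathcal N}\ell+\frac\delta4.$$

The variable $c(u_s,\xi_s)-c(x,\xi_s)$ lies in $[-1,1]$ and has conditional mean $E_Wc(u_s)-E_Wc(x)$. By the Azuma–Hoeffding inequality, except with probability $e^{-S\delta^2/32}$,

$$E_Wc(v)\le\frac1S\sum_sE_Wc(u_s)\le\frac1S\sum_s\ell_s(u_s)+\frac\delta2.$$

This gives the first inequality in (2.3).

For any fixed $u\in X$, convexity gives $\ell_s(u)\le a+c(u,\xi_s)-c(x,\xi_s)$. Hence $\ell(u)\le E_Wc(u)+\delta$, except with the same probability. Apply this to $x^*$ and to a minimizer of $E_Wc(\cdot)$ on $\mathcal N$, and take a union bound. □

For a subspace $V\subset\mathbf R^n$, write $d=d_V+d_{V^\perp}$ and define the ellipsoid

$$\mathcal E_V:=\{d:\ T\|d_{V^\perp}\|^2+T^2\|d_V\|^2\le1\}.$$

It shrinks as $V$ grows. Fix $x^0\in X$, and let $\mu$ be the Gaussian measure with mean $x^0$ and covariance $(3KT)^{-1}I$. The bundle is a polyhedron $\mathcal B$, initially $\mathbf R^n$. A *central cut* intersects $\mathcal B$ with a halfspace whose boundary passes through the centroid of $\mu$ restricted to $\mathcal B$.

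**Lemma 2.3** *Let $x^*\in X$ and $\dim V\le T$. After $M$ central cuts, $\mathcal B$ does not contain $x^*+\mathcal E_V$.*

*Proof* Suppose it does. Let $\mu'$ be the Gaussian measure with mean $x^*$, variance $(3KT)^{-1}$ along $V^\perp$, and variance $(3KT^2)^{-1}$ along $V$. A halfspace containing $x^*+\mathcal E_V$ has a complement of $\mu'$-measure at most $\frac12e^{-3K/2}\le1/(2M)$. Thus $\mu'(\mathcal B)\ge1/2$. Moreover,

$$\mathrm{KL}(\mu'\|\mu)\le\frac{3KT}{2}\|x^*-x^0\|^2+\frac{\dim V}{2}\ln T\le1.85\,KT.$$

The data processing inequality gives
$$\mu'(\mathcal B)\ln\frac1{\mu(\mathcal B)}\le \mathrm{KL}(\mu'\|\mu)+\ln2,$$
so $\ln(1/\mu(\mathcal B))\le4KT$. But (F2) gives $\ln(1/\mu(\mathcal B))\ge-M\ln(1-1/e)>4KT$, a contradiction. □

## 3 An incremental bundle method with orthogonal corrections

The method either finds an almost feasible point or reports that the constraint of (1.2) is infeasible. The objective is handled by bisection in Corollary 4.1.

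**Algorithm 1**

**Step 0 (Initialization).** Choose the parameters (2.2). Set $k=1$, $V=\{0\}$, $\mathcal B=\mathbf R^n$, and the stabilized center $z_1=0\in\mathcal C$.

**Step 1 (Inner call at the center).** Obtain $p_k=p[z_k]$. For $k=1$, call the oracle at $x^0$ with weight $0$.

**Step 2 (Prediction and correction).** Let $\bar x$ be the centroid of $\mu$ restricted to $\mathcal B$, and put $\mathcal N=X\cap(\bar x+\mathcal E_V)$. If $\mathcal N=\emptyset$, set $Z=X$ and go to Step 3. Otherwise:

- (a) let $v$ be the point returned by $\mathrm{Agg}(p_k,\mathcal N)$;
- (b) obtain $q=p[z_k+\eta\hat v]$ by an inner call;
- (c) let $(v',\ell)$ be returned by $\mathrm{Agg}(q,\mathcal N)$.

If $\min_{\mathcal N}\ell\le\delta$, go to Step 4. Otherwise set $Z=\{u\in X:\ell(u)\le\delta\}$ and go to Step 3.

**Step 3 (Null step).** The convex sets $Z$ and $\bar x+\mathcal E_V$ are disjoint. Choose $g\ne0$ with

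$$\langle g,u+d-\bar x\rangle\le0\qquad\text{for all }u\in Z,\ d\in\mathcal E_V,$$

and add the cut $\langle g,\cdot-\bar x\rangle\le0$ to $\mathcal B$. If this is the $M$th cut, stop and report infeasibility. Otherwise return to Step 2.

**Step 4 (Serious step).** Put $v_k=v$, $v_k'=v'$ and $q_k=q$. Replace $V$ by $V+\mathrm{span}\{v_k'-v_k\}$, and set

$$z=z_k':=z_k+\frac\eta2(\hat v_k+\hat v_k').$$

**Step 5 (Center update).** A dyadic interval is a subset of $\{1,\dots,T\}$ of the form $\{j2^i+1,\dots,(j+1)2^i\}$. For each dyadic interval $I$ ending at $k$, in order of increasing length and starting with $\{k\}$, replace

$$z\leftarrow(1-\beta)z+\beta z_{\min I}.$$

Set $z_{k+1}=z$. If $k=T$, write $z=w\hat y$ and return $y$. Otherwise increase $k$ by one and go to Step 1.

We add some comments. Every center belongs to $\mathcal C$, so every inner call is an instance of (1.3) at a point of $X$. The method never needs the value $\Phi$. If the functions $E_Wc(\cdot)$ can be computed exactly, $\mathrm{Agg}$ may return this function and a minimizer of it on $\mathcal N$. Then (2.3) always holds and the method is deterministic.

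The corrections $d_k:=v_k'-v_k$ lie in $2\mathcal E_V$, where $V$ is the span of the earlier corrections. Their components in $V^\perp$ are mutually orthogonal and have length at most $2/\sqrt T$. Their components in $V$ have length at most $2/T$. Bessel's inequality and the triangle inequality therefore give

$$\eta\|d_k\|\le\frac\kappa2,\qquad \eta^2\sum_{k=1}^T\langle g,d_k\rangle^2\le\eta^2\Big(\frac2{\sqrt T}+\frac2{\sqrt T}\Big)^2=\kappa^2\quad\text{for all }\|g\|\le1.\tag{3.1}$$

## 4 Convergence results

In Lemmas 4.1–4.3 we consider a run that completes $T$ serious steps and in which every call of $\mathrm{Agg}$ satisfies (2.3). Define two functions on $\Pi$:

$$\Delta_k:=\eta\big(c(v_k')-c(v_k)\big),\qquad \Gamma_k:=\bar c(z_k)+\frac\eta2\big(c(v_k)+c(v_k')\big)-\bar c(z_k').$$

The first is the prediction error, and $|\Delta_k|\le\kappa/2$. The second is the gain from convexity, and $\Gamma_k\ge0$.

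**Lemma 4.1** *Every serious step satisfies*

$$\Phi(z_k')-\Phi(z_k)\le3\eta\delta+\frac32E_{q_k}\Delta_k^2-\frac12E_{q_k}\Gamma_k-\frac12H(p_k,q_k).$$

*Proof* We omit the index $k$. Put $z^0=z+\eta\hat v$ and $\gamma=\bar c(z)+\eta c(v)-\bar c(z^0)\ge0$. Since $z'$ is the midpoint of $z^0$ and $z+\eta\hat v'$,

$$2\bar c(z')\le\bar c(z^0)+\bar c(z)+\eta c(v').$$

This says that $\gamma\le2\Gamma$, so $|\gamma-\Gamma|\le\Gamma$.

The function $g:=\bar c(z')-\bar c(z^0)$ equals $\Delta/2+\gamma-\Gamma$, and $|g|\le\kappa/4$ by (3.1). Hence $|\gamma-\Gamma|\le\kappa/2$ and

$$g^2\le\tfrac12\Delta^2+\kappa\Gamma.$$

Apply Lemma 2.1(i) to the pair $(z^0,z)$ and Lemma 2.1(ii) to the pair $(z^0,z')$. Since $\bar c(z')-\bar c(z)=\eta c(v')-\Delta/2-\Gamma$, we obtain

$$\Phi(z')-\Phi(z)\le\eta E_qc(v')-\tfrac12E_q\Delta+\tfrac12E_q\Delta^2-(1-\kappa)E_q\Gamma-H(p,q).\tag{4.1}$$

The acceptance test and (2.3) give $E_qc(v')\le2\delta$. Because $v'\in\mathcal N$, the last inequality of (2.3) for Step 2(a) gives $-E_p\Delta\le2\eta\delta$. Finally, with $r=\sqrt p-\sqrt q$,

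$$E_p\Delta-E_q\Delta=\int(2r\sqrt q+r^2)\Delta\,dP\le2E_q\Delta^2+\frac{1+\kappa}{2}H(p,q).$$

Thus
$$-\tfrac12E_q\Delta\le\eta\delta+E_q\Delta^2+\tfrac{1+\kappa}4H(p,q).$$
Substitute this in (4.1) and use $\kappa\le1/2$. □

The dyadic intervals form a binary tree with $K$ levels. For a node $I$, put $z_I^-=z_{\min I}$, and let $z_I^\circ$ and $z_I^+$ be the values of $z$ just before and just after the update for $I$ in Step 5. These points are related as follows.

- For a leaf, $z_{\{k\}}^\circ=z_k'$.
- If $I$ has left child $I_1$ and right child $I_2$, then $z_{I_1}^-=z_I^-$, $z_{I_2}^-=z_{I_1}^+$ and $z_I^\circ=z_{I_2}^+$.

For any function $\Theta$ on $\mathcal C$, put

$$\Theta_I:=(1-\beta)\Theta(z_I^\circ)+\beta\Theta(z_I^-)-\Theta(z_I^+).$$

Then $\Theta(z_I^+)-\Theta(z_I^-)=(1-\beta)\big(\Theta(z_I^\circ)-\Theta(z_I^-)\big)-\Theta_I$. Let $\lambda_I:=(1-\beta)^{1+\log_2|I|}\in[\frac14,1]$. Induction on the tree gives

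$$\frac{\Theta(z_I^+)-\Theta(z_I^-)}{\lambda_I}=\sum_{k\in I}\big(\Theta(z_k')-\Theta(z_k)\big)-\sum_{J\subseteq I}\frac{\Theta_J}{\lambda_J},\tag{4.2}$$

where $J$ runs over dyadic intervals.

Write $p_I^\pm=p[z_I^\pm]$, and note that $\bar c_I\ge0$ by convexity. We define two nonnegative functions on $\Pi$:

$$\mathcal G_I:=\sum_{k\in I}q_k\Gamma_k+\sum_{J\subseteq I}p_J^+\bar c_J,$$
$$\mathcal H_I:=\sum_{k\in I}(\sqrt{q_k}-\sqrt{p_k})^2+\sum_{J\subseteq I}\Big(\sqrt{p_J^+}-\sqrt{p_J^-}\Big)^2.$$

For the root we write $\mathcal G$, $\mathcal H$ and $\lambda$.

**Lemma 4.2** *The final center $z_{T+1}=w\hat y$ satisfies $w=\lambda\eta T$ and*

$$\frac{\Phi(z_{T+1})}{\lambda}\le3\eta\delta T+\int\Big(\frac32\sum_{k=1}^Tq_k\Delta_k^2-\frac12\mathcal G-\frac1K\mathcal H\Big)dP.$$

*Proof* The first claim is (4.2) for the first coordinate of $z$. Applying Lemma 2.1(i) to the pairs $(z_J^+,z_J^\circ)$ and $(z_J^+,z_J^-)$ gives

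$$\Phi_J\ge E_{p_J^+}\bar c_J+\beta H(p_J^+,p_J^-).$$

Now use (4.2) at the root with $\Theta=\Phi$, together with Lemma 4.1, $\Phi(0)\le0$ and $\lambda_J\le1$. □

The next lemma is the key estimate. It bounds the prediction errors by the two negative terms, one scenario at a time.

**Lemma 4.3** *Pointwise on $\Pi$,*

$$\sum_{k=1}^Tq_k\Delta_k^2\le8\kappa^2p_1+64\kappa^2K^2\,\mathcal H+64\kappa\,\mathcal G.$$

*Proof* Fix $\xi$. All functions on $\Pi$ are evaluated at $\xi$.

*An unweighted estimate.* Let $I$ be a node and write $z_I^+=w_I\hat y_I$. Choose $g\in\partial_xc(y_I,\xi)$ with $\|g\|\le1$, and put

$$e(x):=c(x,\xi)-c(y_I,\xi)-\langle g,x-y_I\rangle\ge0.$$

The function $\Theta(w\hat x):=w\,e(x)$ differs from $\bar c$ by a linear function. Therefore

$$\Theta_J=\bar c_J,\qquad\Theta(z_k')-\Theta(z_k)=\frac\eta2\big(e(v_k)+e(v_k')\big)-\Gamma_k.$$

Also $\Theta(z_I^+)=0\le\Theta(z_I^-)$. So (4.2) gives

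$$\eta\sum_{k\in I}\big(e(v_k)+e(v_k')\big)\le8\Big(\sum_{k\in I}\Gamma_k+\sum_{J\subseteq I}\bar c_J\Big).$$

Now $\Delta_k=\eta\langle g,d_k\rangle+\eta\big(e(v_k')-e(v_k)\big)$. By (3.1), the second term has absolute value at most $\kappa$. Its absolute value is also at most $\eta(e(v_k)+e(v_k'))$. Hence

$$\Delta_k^2\le2\eta^2\langle g,d_k\rangle^2+2\kappa\eta\big(e(v_k)+e(v_k')\big).$$

Summing over $I$ and using (3.1) again,

$$\sum_{k\in I}\Delta_k^2\le2\kappa^2+16\kappa\Big(\sum_{k\in I}\Gamma_k+\sum_{J\subseteq I}\bar c_J\Big).\tag{4.3}$$

*Inserting the weights.* Let $U_I$ and $u_I$ be the largest and smallest of the numbers $p_J^\pm$ ($J\subseteq I$) and $q_k$ ($k\in I$). Call $I$ *stable* if $U_I\le4u_I$. Descendants of a stable node are stable. So the maximal stable nodes and the unstable leaves form a partition $\mathcal P$ of $\{1,\dots,T\}$. Each $I\in\mathcal P$ satisfies

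$$\sum_{k\in I}q_k\Delta_k^2\le2\kappa^2U_I+64\kappa\,\mathcal G_I.\tag{4.4}$$

For a stable node this follows from (4.3). For an unstable leaf it follows from $|\Delta_k|\le\kappa/2$.

*Summing over the partition.* Each of the numbers defining $U_I$ can be reached from $p_I^-$ by at most $K$ distinct increments that appear in $\mathcal H_I$. Indeed, descend from $I$ to the node concerned, cross the left sibling whenever the path enters a right child, and use at most one more increment at the end. The Cauchy–Schwarz inequality gives

$$\sqrt{U_I}-\sqrt{u_I}\le2\sqrt{K\mathcal H_I}.$$

Thus $U_I\le16K\mathcal H_I$ whenever $I$ is unstable.

If the root is stable, then $\sum_{I\in\mathcal P}U_I\le4p_1$. Otherwise every member of $\mathcal P$ is a child of an unstable node. Each increment occurs in $\mathcal H_I$ for at most $K$ nodes $I$. In both cases,

$$\sum_{I\in\mathcal P}U_I\le4p_1+2\sum_{I\text{ unstable}}U_I\le4p_1+32K^2\mathcal H.$$

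Since $\sum_{I\in\mathcal P}\mathcal G_I\le\mathcal G$, summing (4.4) completes the proof. □

We can now state the main result in the original units.

**Theorem 4.1** *Let Assumption 1 hold, let $0<\varepsilon\le LR$ and $\pi\in(0,1)$, and put $A=BLR/\varepsilon$. Algorithm 1 makes*

$$O\big(A^{2/3}\log^2(2A)\big)$$

*inner calls and*
$$O\big(A^{2/3}(LR/\varepsilon)^2\log^2(2A)\log(2A/\pi)\big)$$
*component evaluations. With probability at least $1-\pi$, it either returns $y\in X$ with $h(y)\le\omega+\varepsilon$, or correctly reports that no $x\in X$ satisfies $h(x)\le0$.*

*Proof* We again take $L=R=1$. Step 1 is executed at most $T$ times and Step 2 at most $T+M$ times. This gives at most $10KT$ inner calls and at most $20KT$ calls of $\mathrm{Agg}$, each with $2S$ component evaluations. The stated counts follow from (2.2).

Let $x^*$ be a feasible point if one exists, and any point of $X$ otherwise. By Lemma 2.2, with probability at least $1-\pi$ all calls of $\mathrm{Agg}$ satisfy (2.3). We work on this event.

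Suppose that $h(x^*)\le0$. Then every aggregate satisfies $\ell(x^*)\le\delta$, so $x^*\in Z$ at every null step. The ellipsoids only shrink, so all cuts contain $x^*+\mathcal E_V$ for the last subspace $V$. By Lemma 2.3 there are fewer than $M$ cuts, and infeasibility is not reported.

Suppose that the algorithm returns $y$. The choice of $\kappa$ ensures $96\kappa\le1/2$ and $96\kappa^2K^2\le1/K$. Lemmas 4.2 and 4.3 give

$$\Phi(w\hat y)\le3\delta w+12\kappa^2\le3\delta w+1.$$

Moreover,
$$w\ge\frac{\eta T}4=\frac{(T/K)^{3/2}}{1280}\ge\frac{4B}\varepsilon.$$
By (2.1),

$$h(y)\le\omega+3\delta+\frac{B+1}{w}\le\omega+\varepsilon.\qquad\square$$

**Corollary 4.1** *Under the assumptions of Theorem 4.1, each of the following holds with probability at least $1-\pi$, if the failure probability is divided equally among the runs.*

(i) *Suppose that (1.2) is feasible with optimal value $f^*$. Let $F=\max_Xf-\min_Xf$ and $\varepsilon_f>0$. Then $O(\log(2+F/\varepsilon_f))$ runs of Algorithm 1 produce $y\in X$ with $f(y)\le f^*+\varepsilon_f$ and $h(y)\le\omega+\varepsilon$. No constraint qualification is needed.*

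(ii) *One inner call and $O(\log(2LR/\varepsilon))$ runs produce $y\in X$ with $h(y)\le\min_Xh+\omega+2\varepsilon$.*

*Proof* (i) Run the algorithm once on $X$. Then bisect on $\theta\in[\min_Xf,\max_Xf]$, running it on $\{x\in X:f(x)\le\theta\}$. A report of infeasibility shows $\theta<f^*$ and raises the lower endpoint. A returned point satisfies $f(y)\le\theta$ and $h(y)\le\omega+\varepsilon$, and lowers the upper endpoint.

(ii) A call at $x^0$ with $w=B/(LR)$ gives a number $a$ with
$$a-2LR\le\min_Xh\le h(x^0)\le a+2LR+\omega.$$
Bisect on $\theta\in[a-2LR,a+2LR]$, using the losses $c-\theta$ and the initial incumbent $x^0$. A report of infeasibility shows $\theta<\min_Xh$. A returned point satisfies $h(y)\le\theta+\omega+\varepsilon$. □

*Remark 1* These are bounds on oracle calls. They do not count the computation of centroids, projections and separating hyperplanes. We do not claim that the number of component evaluations is optimal, and we report no numerical experiments.

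*Remark 2* With $w=2B/\varepsilon$, an inner call is $(\omega+\varepsilon/2)$-optimal. The classical stochastic subgradient method therefore reaches accuracy $\omega+\varepsilon$ with $\tilde O((LR/\varepsilon)^2)$ calls. This is the better bound when $B>(LR/\varepsilon)^2$.

## 5 Lower bounds and examples

### 5.1 Optimality of the number of inner calls

**Theorem 5.1** *There are absolute constants $C_1,c_1>0$ with the following property. Let $0<\varepsilon\le1/32$ and $B\ge C_1\ln^2(1/\varepsilon)$. There exist a Euclidean unit ball $X$ of dimension polynomial in $1/\varepsilon$, a finite probability space $(\Pi,P)$, affine $1$-Lipschitz losses, and a family of polytopes $\mathcal D$ such that:*

(i) *every $\mathcal D$ in the family satisfies Assumption 1 with $\omega=0$, and has $\min_Xh\le0$;*

(ii) *any randomized method that, for every $\mathcal D$ in the family, finds $x\in X$ with $h(x)\le\varepsilon$ with probability at least $1/2$ makes, in the worst case, at least*

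$$c_1\min\Big\{\Big(\frac{B}{\varepsilon\ln^2(1/\varepsilon)}\Big)^{2/3},\ \varepsilon^{-2}\Big\}$$

*inner calls. This holds even if the method knows $X$, $P$ and $c$, chooses the weights freely, and receives the entire maximizer of (1.3).*

*Proof* *Construction.* Put

$$m=\Big\lfloor\min\Big\{\frac{B}{C_1\ln^2(1/\varepsilon)},\frac1{(32\varepsilon)^2}\Big\}\Big\rfloor,\qquad k=\big\lfloor(32\varepsilon\sqrt m)^{-2/3}\big\rfloor,\qquad \rho=\frac1{2m^{1/2}k^{3/2}}.$$

Then $m,k\ge1$, $\rho\ge16\varepsilon$ and $mk\ge\frac12(m/(32\varepsilon))^{2/3}$. It suffices to show that $Q=\lfloor mk/10\rfloor$ calls are not enough. Let

$$N=\lceil800(mk)^2/\rho^2\rceil,\quad u=\lceil C_0\ln(1/\varepsilon)\rceil,\quad\zeta=e^{-u},\quad\bar s=\lceil m(u+1)\ln(100mk)\rceil.$$

The coordinates of $x$ are $x_{b,j,i}$, with $1\le b\le m$, $1\le j\le k$ and $1\le i\le N$. We also set $x_{b,0,i}:=2k\rho$. The scenarios are a symbol $o$, with zero loss, and the tuples $\xi=(b,j,i,i',s)$ with $1\le i,i'\le N$ and $0\le s\le\bar s$. For these tuples,

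$$c(x,\xi)=\tfrac12(x_{b,j-1,i}-x_{b,j,i'}-\rho),\qquad P(\xi)=\zeta e^{-s}P(o).$$

We have $|\Pi|\le(u+1)\varepsilon^{-O(1)}$, so a large absolute constant $C_0$ ensures $\zeta|\Pi|\le\rho/8$. Every distribution on $\Pi$ then has relative entropy at most $\bar s+u+\ln2$. This is at most $B$ if $C_1$ is large.

For a set $Y$ of scenarios, let

$$\mathcal D_Y:=\{W:\ W(\xi)\le\zeta\ \text{ for all }\xi\notin Y\cup\{o\}\}.$$

Call a pair $e=(b,j)$ a *link*. Independently for each link, draw $i_{b,j}$ uniformly from $\{1,\dots,N\}$, and draw $s_e$ from the geometric distribution on $\{0,1,\dots\}$ with parameter $1/(m(u+1))$. Set $i_{b,0}=1$ and

$$\xi_e=\big(b,\,j,\,i_{b,j-1},\,i_{b,j},\,\min\{s_e,\bar s\}\big).$$

The ambiguity set is $\mathcal D_{Y^*}$, where $Y^*$ consists of all the $\xi_e$.

Let $x^*_{b,j,i_{b,j}}=(2k-j)\rho$, with all other coordinates zero. Then $x^*\in X$ and $c(x^*,\xi_e)=0$ for all $e$. All losses are at most $1$ on $X$, so $h(x^*)\le\zeta|\Pi|\le\rho/8$.

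Say that $x$ *touches* the link $(b,j)$ if $|x_{b,j,i_{b,j}}|>\rho/2$. If $x$ does not touch $(b,k)$, then $\sum_jc(x,\xi_{(b,j)})\ge k\rho/4$, and so $h(x)\ge\rho/4$.

Subtracting $\rho/8$ from all losses does not change the maximizers of (1.3). After this shift (i) holds, and a successful output must touch every link $(b,k)$. We continue with the unshifted losses.

*A simulated oracle.* Initially no link is revealed. An unrevealed link $(b,j)$ is *open* if $j=1$ or $(b,j-1)$ is revealed. At a query $(x,w)$, give each open link the score
$$\sigma_e=wc(x,\xi_e)-s_e.$$
Reveal every open link whose score is within $u$ of the largest such score. Answer with the maximizer of (1.3) over $\mathcal D_Y$, where $Y$ consists of the scenarios of all revealed links.

By the optimality conditions, there is a $\nu>0$ such that this maximizer equals $\nu P(\xi)e^{wc(x,\xi)}$ on $Y\cup\{o\}$, and equals the minimum of that quantity and $\zeta$ elsewhere. It is therefore also the maximizer over $\mathcal D_{Y^*}$, provided that

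$$\nu P(\xi_e)e^{wc(x,\xi_e)}\le\zeta\quad\text{for every link $e$ that remains unrevealed.}\tag{5.1}$$

Suppose that all $s_e\le\bar s$, and that $x$ touches no link that was unrevealed before the query. We check (5.1).

- If $e$ was open, the left side is at most $e^{-u}$ times the mass of the scenario with the top score.
- If $e$ was not open, then $x$ touches neither $e$ nor its predecessor. So $c(x,\xi_e)\le0$, and the left side is at most $\zeta$ times the mass of $o$.

Hence the simulated answer is correct.

*Probability estimates.* Run the method against the simulated oracle. First, the probability that some $s_e$ exceeds $\bar s$ is at most $1/100$.

Next fix a link $e=(b,j)$, and consider the modified simulation that ignores $e$ when scoring and never reveals it. The modified simulation does not depend on $(i_{b,j},s_e)$. It agrees with the original one until $e$ is revealed. A point of $X$ has at most $4/\rho^2$ coordinates exceeding $\rho/2$ in absolute value. Summing over links, the probability that some query or the output touches a previously unrevealed link is at most
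$$\frac{4mk(Q+1)}{\rho^2N}\le\frac1{100}.$$

Finally we count the revealed links. Condition on everything except $s_e$. In the modified simulation, let $\theta_t$ be $w_tc(x_t,\xi_e)$ minus the largest score of the other open links at query $t$. Set $\theta_t=+\infty$ if there is no other open link.

The event that $e$ is open at query $t$ of the original simulation is either empty or of the form $\{s_e>\theta\}$. If $e$ is revealed at that query without being the unique top scorer, then $\theta_t\le s_e\le\theta_t+u$. By memorylessness, this has conditional probability at most
$$\frac{u+1}{m(u+1)}=\frac1m.$$
At most $m$ links are open at any time. Thus each query reveals at most two links in expectation. By Markov's inequality, all $mk$ links are revealed with probability at most $2Q/(mk)\le1/5$.

Consequently, with probability at least $0.78$, all answers are correct and the output fails to touch some link $(b,k)$. The method therefore fails with probability greater than $1/2$ on some member of the family. □

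### 5.2 Comparison with the exact oracle

**Theorem 5.2** *Replace (1.3) by an oracle returning an exact maximizer of $E_Wc(x)$ over $\mathcal D$. For a suitable family of instances and a suitable rule for choosing among maximizers, Theorem 5.1 holds with the lower bound $c_1\varepsilon^{-2}$.*

*Proof* Use the preceding construction with $k=1$, $m=\lfloor(32\varepsilon)^{-2}\rfloor$ and $\bar s=s_e=0$. All relative entropies are then at most $u+\ln2\le B$.

Order $o$ and the links in a fixed way. At a query $x$, let $\xi^*$ be the first maximizer of the loss on $Y^*\cup\{o\}$. Give mass $\zeta$ to every scenario with strictly larger loss, and give the remaining mass to $\xi^*$. This distribution is an exact maximizer over $\mathcal D_{Y^*}$.

The answer can be computed after revealing just one link, the first unrevealed link of largest loss. So $\lfloor m/10\rfloor$ calls leave a link unrevealed. The estimate on touching is unchanged, and the method fails with probability at least $0.99$. □

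### 5.3 Moment robust optimization and other examples

We conclude by verifying Assumption 1 in three settings.

*Finite support.* If $|\Pi|=N\ge3$ and $P$ is uniform, every $\mathcal D$ satisfies the assumption with $B=\ln N$ and $\omega=0$.

*Classical SIPs.* Let $\Pi\subset\mathbf R^m$ be a convex body of diameter $1$, let $P$ be uniform, and let $\mathcal D$ contain all probability measures. Suppose that each $c(x,\cdot)$ is $G$-Lipschitz. For a maximizer $\xi$ and $0<t\le1/e$, the uniform measure on $\xi+t(\Pi-\xi)$ gives $B=m\ln(1/t)$ and $\omega=Gt$.

*Moment constraints.* As in Example 15 of [16], let $\Pi=[0,1]$ and

$$\mathcal D=\{W:\ E_W\xi^i=1/(i+1),\ i=1,\dots,r\}.$$

Let $P$ be uniform, and suppose that $|c(x,\xi)-c(x,\xi')|\le G|\xi-\xi'|^{\alpha}$ for some $\alpha\in(0,1]$. Choose $t$ with $1/t$ an integer and $s:=t(r+1)^4/2\le1$.

Given $W\in\mathcal D$, let $p_t$ be the density obtained by spreading its mass uniformly within cells of length $t$. The orthonormal Legendre polynomials $\psi_1,\dots,\psi_r$ on $[0,1]$ satisfy
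$$E_W\psi_i=0,\qquad |\psi_i|\le\sqrt{2i+1},\qquad |\psi_i'|\le i(i+1)\sqrt{2i+1}.$$
Hence $\psi:=\sum_i(E_{p_t}\psi_i)\psi_i$ satisfies

$$|\psi|\le t\sum_{i=1}^ri(i+1)(2i+1)\le s.$$

It follows that $p:=(1-s)(p_t-\psi)+s$ is a probability density in $\mathcal D$, with $p\le3/t$ and

$$|E_pc(x)-E_Wc(x)|\le G(t^\alpha+2s).$$

So, for every $\omega>0$, Assumption 1 holds with

$$B=O\big(\log(r+1)+\alpha^{-1}\log(2+G/\omega)\big).$$

For fixed $G$ and $\alpha$, this moment robust problem is therefore solved to accuracy $\varepsilon$ with $\tilde O((LR/\varepsilon)^{2/3})$ entropy-regularized moment problems. The number $r$ of prescribed moments enters only through logarithms.
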